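\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathrm{P}}
\DeclareMathOperator{\Top}{Top}

\begin{document}

\title{Minimizing the Sum of Guaranteed Due Dates on One Machine\\ with Budgeted Uncertainty in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single machine on which at most $\Gamma$ jobs may exceed their nominal processing times, and where a job counts as early only if it meets its due date in every scenario. Goldberg and Shabtay showed that minimizing the number of tardy jobs in this model is NP-hard, even with two given due dates. We ask what happens if the scheduler quotes the due dates and wants them to be as early as possible. We prove that their sum can be minimized in strongly polynomial time, with $\Gamma$ part of the input. The same holds if a given number of jobs may be left tardy, and if the due dates have nonnegative prices that depend on the position in the schedule. The algorithm relaxes permutations to a distributive lattice and solves one minimum cut problem. An exchange argument shows that the relaxation is exact. Using submodular minimization, the method extends to all permutation-invariant sets of relative deviations with a submodular support function. In particular, it solves the ellipsoidal case, and with it the safe scheduling problem with independent normal processing times, to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Job-dependent costs make the budgeted problem hard. It is strongly NP-hard with individual tardiness penalties, and it is NP-hard and W[1]-hard with respect to $\Gamma$ with individual due-date prices.
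\end{abstract}

\section{Introduction}

This paper connects robust scheduling with due-date assignment. \citet{GS26} study a manufacturer who must guarantee delivery before the processing times are known. Each customer comes with a due date, and the manufacturer tries to give the guarantee to as many customers as possible. A manufacturer who gives such guarantees, however, often chooses the dates as well. We therefore ask in which order the jobs should be processed so that the dates that can be guaranteed are as early as possible on average.

Without uncertainty, the answer is the shortest processing time rule. With uncertainty, each customer has a worst-case scenario of their own, and these scenarios change with the order. We show that the problem can nevertheless be solved exactly in polynomial time. We first review the two lines of work closest to it.

\subsection{Robust Scheduling and Guaranteed Due Dates}

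In the budgeted model of \citet{BS03}, job $j\in[n]:=\{1,\dots,n\}$ has a nominal processing time $\bar p_j$ and a deviation $\hat p_j$. The set of scenarios is
\[
\U^\Gamma=\Big\{p:\ p_j=\bar p_j+\delta_j\hat p_j\ \ \forall j\in[n],\ \ \delta\in\{0,1\}^n,\ \ \sum_j\delta_j\le\Gamma\Big\}.
\]
Minimizing the worst-case total completion time over this set is polynomial, and the weighted version is NP-hard \citep{TS15,BPP19}. In those problems one scenario is applied to the entire schedule, so a single dual multiplier removes the inner maximization.

In the model of \citet{GS26}, each job is judged in its own worst scenario. They prove that minimizing the number of tardy jobs is polynomial for a common due date, NP-hard for two due dates, and W[1]-hard with respect to $\Gamma$. Their dualization uses one multiplier per due date, and enumerating the multipliers takes time exponential in the number of due dates.

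For deterministic due-date assignment with penalties for tardy jobs, see \citet{SS06}; the related model with rejection is treated by \citet{Engels03}. The stochastic counterpart of our question is known as \emph{safe scheduling}. There, the due dates are set to meet a service level, or are traded off against expected tardiness. For normal processing times, \citet{BT09,BT15} give asymptotically optimal heuristics and a branch-and-bound algorithm. We know of no earlier polynomial algorithm. With given due dates, the chance-constrained problem of minimizing the number of tardy jobs is NP-hard \citep{KI83}.

\subsection{Minimum Linear Ordering}

The minimum linear ordering problem asks for an order of a ground set that minimizes the sum of a set function over all prefixes. Minimizing the sum of guaranteed due dates is a special case in which the function is monotone and submodular. For such functions, \citet{ITT12} give a $(2-\frac{2}{n+1})$-approximation. \citet{Farhadi21} refine this ratio and prove NP-hardness already for graphic matroid rank functions. \citet{FLV19} solve the series-parallel decomposable case exactly. To our knowledge, these approximation ratios were the best polynomial-time guarantees available for our problem.

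Our approach is suggested by a construction from algebraic combinatorics. The sorted prefixes of a permutation form a \emph{monotone triangle} \citep{MRR83}, and monotone triangles form a distributive lattice that completes the Bruhat order on permutations \citep{LS96}. We optimize over a still larger lattice, which keeps only one of the two interlacing conditions of a monotone triangle. Our main structural result is that the least optimal element of this lattice always comes from a permutation.

\subsection{Outline of the Paper}

Section~\ref{sec:def} defines the problem and proves an exchange property. Section~\ref{sec:budget} gives the algorithm for budgeted uncertainty, and Section~\ref{sec:other} extends it to other uncertainty sets. Section~\ref{sec:hard} proves hardness for job-dependent costs. Section~\ref{sec:summary} concludes.

\section{Formal Definition of the Problem and Goals}\label{sec:def}

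\subsection{Problem Definition}

There are $n$ jobs, all available at time zero, to be processed without preemption on one machine. Unless stated otherwise, the data are nonnegative integers. For $z\in\R^n_+$, let $\Top_\Gamma(z)$ be the sum of the $\Gamma$ largest coordinates of $z$. For a job set $S$, let $\Top_\Gamma(S)$ be the sum of its $\min\{\Gamma,|S|\}$ largest deviations. The worst-case time needed to process $S$ is
\begin{equation}\label{eq:f}
f(S)=\max_{p\in\U^\Gamma}\sum_{j\in S}p_j=\sum_{j\in S}\bar p_j+\Top_\Gamma(S).
\end{equation}
A schedule is a permutation $\sigma$, and $S_s(\sigma)$ denotes the set of its first $s$ jobs. The earliest due date that can be guaranteed to the job in position $s$ is $d_{[s]}=f(S_s(\sigma))$. Given prices $\omega_1,\dots,\omega_n\ge0$, not all zero, we wish to minimize
\begin{equation}\label{eq:Z}
Z(\sigma)=\sum_{s=1}^n\omega_s f(S_s(\sigma)).
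\end{equation}
We denote this problem by $1|\U^\Gamma|\sum\omega_sd_{[s]}$. The basic case is $\omega_1=\dots=\omega_n=1$, the sum of the guaranteed due dates.

We also consider variants in which some jobs receive no guarantee. These jobs count as \emph{tardy}, incur no due-date cost, and can be processed last. The other jobs are \emph{early}.

\begin{remark}
With unit prices, the objective is $\sum_j\max_pC_j(\sigma,p)$, where $C_j$ is the completion time of job $j$. This differs from the objective $\max_p\sum_jC_j(\sigma,p)$ of \citet{BPP19}. For $\Gamma=1$, $\bar p=(0,0)$ and $\hat p=(1,2)$, the optimal values are $3$ and $2$, respectively.
\end{remark}

\subsection{Research Objectives}

Our goals are to determine (i) the complexity of $1|\U^\Gamma|\sum\omega_sd_{[s]}$, (ii) how far the answer extends to other uncertainty sets, and (iii) whether it survives job-dependent costs. The following example shows that the two most obvious approaches fail.

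\begin{example}
Let $\Gamma=1$, let all prices be $1$, and write each job as $(\bar p_j,\hat p_j)$.

The prefixes cannot be optimized separately. For the jobs $(2,0),(0,3),(0,3)$, the best single job is not contained in the best pair. Starting with that job costs $2+5+5=12$, while the optimum is $3+3+5=11$.

Nor is it enough to sort by $\bar p_j+\max\{\hat p_j-\mu,0\}$ for one multiplier $\mu$. The jobs $(1,0)$, $(0,3)$, $(4,4)$, $(4,4)$, $(5,0)$, in this order, get the dates $1,4,9,13,18$. Each date is the minimum of $f$ over the sets of that size, and the minimizers of sizes one and four are unique. So every optimal schedule starts with $(1,0)$, which requires $\mu\le2$, and ends with $(5,0)$, which requires $\mu\ge3$.
\end{example}

\subsection{A Key Exchange Property}

Except in the hardness proofs, we index the jobs so that $\hat p_1\le\dots\le\hat p_n$. Let $x\vee y$ and $x\wedge y$ be the coordinatewise maximum and minimum of two vectors. A function $G$ of a vector is \emph{symmetric} if it is invariant under permutations of the coordinates. It is \emph{submodular} if
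\[
G(x\vee y)+G(x\wedge y)\le G(x)+G(y)\qquad\text{for all }x,y.
\]
A vector $x\in\{0,\dots,n\}^n$ \emph{lists} a set $S\subseteq[n]$ if each element of $S$ occurs in $x$ exactly once and all other coordinates are zero.

\begin{definition}
A set function $f$ on $[n]$ is \emph{admissible} if there is a symmetric submodular function $G:\{0,\dots,n\}^n\to\R$ such that $f(S)=G(x)$ whenever $x$ lists $S$.
\end{definition}

\begin{lemma}\label{lem:adm}
Let $g:\R^n_+\to\R$ be symmetric and submodular, and let $\hat p^S$ be the vector $\hat p$ with its coordinates outside $S$ set to zero. Then $S\mapsto\sum_{j\in S}\bar p_j+g(\hat p^S)$ is admissible. In particular, the function in~\eqref{eq:f} is admissible.
\end{lemma}

\begin{proof}
Put $\bar p_0=\hat p_0=0$ and
\begin{equation}\label{eq:G}
G(x)=\sum_{i=1}^n\bar p_{x_i}+g(\hat p_{x_1},\dots,\hat p_{x_n}).
\end{equation}
This function is symmetric. The sum satisfies the submodular inequality with equality. The last term is submodular because $j\mapsto\hat p_j$ is nondecreasing, and so commutes with maxima and minima.

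For the second claim, write
\[
\Top_\Gamma(z)=\int_0^\infty\min\big\{\Gamma,\,|\{i:z_i>t\}|\big\}\,dt .
\]
The level sets of $z\vee z'$ and $z\wedge z'$ are the unions and intersections of the level sets of $z$ and $z'$. A concave function of the cardinality is a submodular set function. Hence the integrand is submodular in $z$ for every $t$.
\end{proof}

For $S,T\subseteq[n]$, we write
\[
S\preceq T\qquad\text{if}\qquad |S\cap[u]|\le|T\cap[u]|\ \text{ for all }u\in[n].
\]
Equivalently, $|S|\le|T|$ and, for each $i\le|S|$, the $i$th smallest element of $T$ is at most the $i$th smallest element of $S$. The relation is transitive, and $S\subseteq T$ implies $S\preceq T$. Informally, $T$ may drop jobs of $S$, provided that it replaces them by less uncertain jobs.

\begin{lemma}\label{lem:exchange}
Let $f$ be admissible, let $S\preceq T$, and suppose that $S\not\subseteq T$. Then there are sets $S'\ne S$ and $T'$, with $|S'|=|S|$ and $|T'|=|T|$, such that
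\[
S\preceq S'\preceq T,\qquad S\preceq T'\preceq T,\qquad f(S')+f(T')\le f(S)+f(T).
\]
\end{lemma}

\begin{proof}
Write $S=\{x_1<\dots<x_s\}$ and $T=\{y_1<\dots<y_{s+q}\}$. Then $y_i\le x_i$ for $i\le s$.

\paragraph{Case 1: $x_i>y_{i+q}$ for some $i$.} Define
\[
x'_i=\min\{x_i,y_{i+q}\},\quad y'_{i+q}=\max\{x_i,y_{i+q}\}\quad(i\le s),\qquad y'_i=y_i\quad(i\le q).
\]
Both sequences are strictly increasing. Let $S'$ and $T'$ be their sets of values. The case assumption gives $S'\ne S$. We have $y_i\le x'_i\le x_i$ for $i\le s$, so $S\preceq S'\preceq T$. We also have $y_i\le y'_i$ for all $i$. For $i\le s$, the value $y'_i$ is either $y_i$ or $x_{i-q}$, so it is at most $x_i$. Hence $S\preceq T'\preceq T$.

Consider the vectors $(0,\dots,0,x_1,\dots,x_s,0,\dots,0)$, with $q$ leading zeros, and $(y_1,\dots,y_{s+q},0,\dots,0)$. They list $S$ and $T$, their minimum lists $S'$, and their maximum lists $T'$. Submodularity of $G$ gives the inequality.

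\paragraph{Case 2: $x_i\le y_{i+q}$ for all $i$.} Let $j$ be the smallest element of $S\setminus T$. Then $S\cap[j-1]\subseteq T$, and
\[
|T\cap[j-1]|=|T\cap[j]|\ge|S\cap[j]|=|S\cap[j-1]|+1 .
\]
So there is a job $j'\in T\setminus S$ with $j'<j$. Put $S'=(S\setminus\{j\})\cup\{j'\}$ and $T'=(T\setminus\{j'\})\cup\{j\}$. For $j'\le u<j$, this raises $|S\cap[u]|$ by one and lowers $|T\cap[u]|$ by one. All other counts stay the same. For these values of $u$, the set $T\cap[u]$ contains both $S\cap[u]$ and $j'$, so $|T\cap[u]|\ge|S\cap[u]|+1$. Therefore $S\preceq S'\preceq T$ and $S\preceq T'\preceq T$.

The map $\pi(x_i)=y_{i+q}$ is an injection from $S$ to $T$ with $\pi(v)\ge v$ for all $v$. We modify it as follows. If some $v\in S$ has $\pi(v)=j'$, then $v\le j'<j\le\pi(j)$, and we send $v$ to $\pi(j)$ instead. In either event, we then send $j$ to $j'$. The new map is an injection with $\pi(j)=j'$ and $\pi(v)\ge v$ for all $v\ne j$.

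Take a vector that lists $T$. Form a vector that lists $S$ by placing each $v\in S$ in the coordinate where the first vector has $\pi(v)$. The minimum of the two vectors lists $S'$, and their maximum lists $T'$. Submodularity of $G$ again gives the inequality.
\end{proof}

\section{Budgeted Uncertainty}\label{sec:budget}

We first replace schedules by a larger family of objects and show that this does not change the optimum. We then optimize over that family with one minimum cut.

\subsection{An Exact Relaxation}

Let $s_1<\dots<s_m$ be the positions with a positive price. A \emph{pattern} is a sequence $X=(X_1,\dots,X_m)$ of job sets with
\[
|X_r|=s_r\quad(r\in[m])\qquad\text{and}\qquad X_1\preceq X_2\preceq\dots\preceq X_m .
\]
Its cost is $Z(X)=\sum_r\omega_{s_r}f(X_r)$. The prefixes of a schedule form a pattern of the same cost. Conversely, a \emph{nested} pattern, meaning one with $X_1\subseteq\dots\subseteq X_m$, consists of prefixes of a schedule.

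Let $x_{r,i}$ be the $i$th smallest element of $X_r$, and let $\lambda_{r,i}=x_{r,i}-i$. Patterns correspond exactly to the integer arrays satisfying
\begin{equation}\label{eq:lambda}
0\le\lambda_{r,1}\le\dots\le\lambda_{r,s_r}\le n-s_r\quad(r\in[m]),\qquad
\lambda_{r,i}\le\lambda_{r-1,i}\quad(r\ge2,\ i\le s_{r-1}).
\end{equation}
We use the standard threshold encoding of such inequalities \citep[see, e.g.,][]{HN94}. Let $\mathcal D$ be the directed graph with nodes $(r,i,u)$ for $r\in[m]$, $i\in[s_r]$ and $u\in[n-s_r]$. From $(r,i,u)$ there is an arc to each of
\[
(r,i,u-1),\qquad(r,i+1,u),\qquad(r-1,i,u)
\]
that is a node. A set of nodes is \emph{closed} if no arc leaves it. By~\eqref{eq:lambda}, the map
\[
X\longmapsto I(X)=\{(r,i,u):u\le\lambda_{r,i}\}
\]
is a bijection from patterns to closed sets. Union and intersection of closed sets correspond to the entrywise maximum and minimum of the arrays $(x_{r,i})$. The graph has $N=\sum_rs_r(n-s_r)\le n^3/6$ nodes and at most $3N$ arcs.

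\begin{theorem}\label{thm:exact}
Let $f$ be admissible. Among the patterns of minimum cost, let $X$ be one for which $I(X)$ is inclusion-wise minimal. Then $X$ is nested. Consequently, every schedule that has $X_1,\dots,X_m$ as prefixes minimizes~\eqref{eq:Z}.
\end{theorem}

\begin{proof}
Suppose that $X_r\not\subseteq X_{r+1}$, and apply Lemma~\ref{lem:exchange} to $S=X_r$ and $T=X_{r+1}$. Let $X'$ be obtained from $X$ by replacing only $X_r$ with $S'$. Let $X''$ be obtained by replacing only $X_{r+1}$ with $T'$. Both are patterns, since $S'$ and $T'$ lie between $S$ and $T$ in the order $\preceq$.

Since $X$ is optimal and $\omega_{s_{r+1}}>0$, comparison with $X''$ gives $f(T')\ge f(T)$. The lemma then gives $f(S')\le f(S)$, so $X'$ is optimal too. But $S\preceq S'$, $|S|=|S'|$ and $S\ne S'$ imply that $I(X')$ is a proper subset of $I(X)$. This contradicts the choice of $X$.

The last claim holds because every schedule gives a pattern of equal cost.
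\end{proof}

\subsection{A Minimum Cut Algorithm}

Because the jobs are indexed by deviation, the $\Gamma$ largest deviations in $X_r$ belong to its last $\Gamma$ entries. The cost of a pattern is therefore separable:
\[
Z(X)=\sum_{r,i}c_{r,i}(x_{r,i}),\qquad
c_{r,i}(j)=\begin{cases}\omega_{s_r}(\bar p_j+\hat p_j)&\text{if }i>s_r-\Gamma,\\ \omega_{s_r}\bar p_j&\text{otherwise.}\end{cases}
\]
Give each node of $\mathcal D$ the weight
\begin{equation}\label{eq:theta}
\theta(r,i,u)=c_{r,i}(i+u)-c_{r,i}(i+u-1).
\end{equation}
The sums over $u$ telescope, and we obtain
\begin{equation}\label{eq:linear}
Z(X)=\sum_{r,i}c_{r,i}(i)+\sum_{v\in I(X)}\theta(v).
\end{equation}
It remains to find a closed set of minimum weight. Algorithm~\ref{alg:cut} does so by the reduction of \citet{Picard76}.

\begin{algorithm}[ht]
\caption{Minimum cut algorithm for guaranteed due dates}\label{alg:cut}
\begin{algorithmic}[1]
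\REQUIRE $\bar p$, $\hat p$, $\Gamma$ and $\omega$.
\STATE Index the jobs by nondecreasing $\hat p_j$. Build $\mathcal D$ and compute $\theta$ by~\eqref{eq:theta}.
\STATE Give the arcs of $\mathcal D$ infinite capacity. Add an arc of capacity $-\theta(v)$ from a source to each node $v$ with $\theta(v)<0$. Add an arc of capacity $\theta(v)$ from each node $v$ with $\theta(v)>0$ to a sink.
\STATE Compute a maximum flow. Let $I$ be the set of nodes of $\mathcal D$ reachable from the source in the residual network.
\STATE Set $x_{r,i}=i+|\{u:(r,i,u)\in I\}|$ and $X_r=\{x_{r,i}:i\in[s_r]\}$.
\ENSURE The schedule $X_1,\,X_2\setminus X_1,\dots,[n]\setminus X_m$, with each part in any order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:cut} solves $1|\U^\Gamma|\sum\omega_sd_{[s]}$ for every $\Gamma$ and all nonnegative prices. It can be implemented in strongly polynomial time $O(n^6)$, or in time $n^{3+o(1)}\log L$, where $L\ge2$ bounds the input numbers.
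\end{theorem}

\begin{proof}
A cut has finite capacity exactly when the nodes of $\mathcal D$ on its source side form a closed set $I$. Its capacity is then $\sum_{v\in I}\theta(v)-\sum_{v:\theta(v)<0}\theta(v)$. By~\eqref{eq:linear}, minimum cuts correspond to patterns of minimum cost. The set found in Step~3 defines a minimum cut and is contained in the source side of every minimum cut. Correctness follows from Lemma~\ref{lem:adm} and Theorem~\ref{thm:exact}.

The network has $O(n^3)$ nodes and arcs, and the flow computation dominates the running time. A maximum flow can be found in strongly polynomial time proportional to the number of nodes times the number of arcs \citep{Orlin13}. With $M$ arcs and integer capacities at most $C$, it can also be found in deterministic time $M^{1+o(1)}\log C$ \citep{Brand23}. Infinite capacities may be replaced by a number of size $O(n^3L^2)$. This gives both bounds.
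\end{proof}

\subsection{Tardy Jobs and Shared Due Dates}

\begin{corollary}\label{cor:variants}
Under $\U^\Gamma$, with $\Gamma$ part of the input, each of the following can be minimized in strongly polynomial time:
\begin{enumerate}[label=(\roman*)]
\item the sum of the due dates of the early jobs, when at most $K$ jobs may be tardy;
\item the sum of the due dates of the early jobs plus a common penalty $\beta$ for each tardy job;
\item the sum of the due dates, when the jobs leave in successive shipments of prescribed sizes $n_1,\dots,n_k$ and the jobs of a shipment share one due date. Here $k$ is part of the input.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we may assume $K<n$. Since $f\ge0$, it is optimal to leave exactly $K$ jobs tardy. Take $\omega_s=1$ for $s\le n-K$ and $\omega_s=0$ otherwise. For (ii), try all values of $K$. In (iii), the date of shipment $l$ is at least the value of $f$ on the union of the first $l$ shipments. Processing the shipments in order attains all these bounds. Take $\omega_{n_1+\dots+n_l}=n_l$ for each $l$, and set the other prices to zero.
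\end{proof}

\begin{remark}
These results are consistent with the NP-hardness of the problem with two given due dates. A given due date imposes a constraint $f(X_r)\le d$, and the patterns satisfying it need not be closed under entrywise maxima and minima. Charging for $f(X_r)$ leaves the lattice intact.
\end{remark}

\section{Other Uncertainty Sets}\label{sec:other}

Let $\Delta\subset\R^n$ be nonempty, compact and invariant under permutations of the coordinates. Consider the scenarios $p_j=\bar p_j+\delta_j\hat p_j$ with $\delta\in\Delta$. Then
\[
f(S)=\sum_{j\in S}\bar p_j+g(\hat p^S),\qquad\text{where}\quad g(z)=\max_{\delta\in\Delta}\sum_j\delta_jz_j
\]
is the support function of $\Delta$. This function is symmetric. We show that the problem is tractable when $g$ is also submodular, and that symmetry alone is not enough.

\subsection{Submodular Support Functions}

We use the following result of \citet{Schrijver00}. A submodular function on the closed sets of a given directed graph with $N$ nodes can be minimized with a number of evaluations, arithmetic operations and comparisons that is polynomial in $N$.

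\begin{theorem}\label{thm:general}
Suppose that $g$ is symmetric and submodular on $\R^n_+$.
\begin{enumerate}[label=(\roman*)]
\item A schedule minimizing~\eqref{eq:Z} can be found with $n^{O(1)}$ exact evaluations of $g$, arithmetic operations and comparisons.
\item Suppose that $g$ can be evaluated to within any $\eta>0$ in deterministic time polynomial in the input size and $\log(1/\eta)$. Then a schedule whose cost exceeds the optimum by at most $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}~
\paragraph{Proof of (i).} We prove the claim for every admissible $f$ given by an evaluation oracle. This suffices by Lemma~\ref{lem:adm}. We have
\[
Z(X)=\sum_r\omega_{s_r}G(x_{r,1},\dots,x_{r,s_r},0,\dots,0),
\]
so $Z$ is a submodular function on the closed sets of $\mathcal D$. Its minimizers are closed under intersection, and hence there is a least one. A node $v$ lies in the least minimizer exactly when no minimizer avoids $v$. This is tested by one more minimization, after deleting $v$ and all nodes from which $v$ can be reached. Thus $N+1$ minimizations find the least minimizer, and Theorem~\ref{thm:exact} applies.

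\paragraph{Proof of (ii).} Rounding may destroy submodularity, so we add a term that restores it. Let $G$ be as in~\eqref{eq:G}. Let $G_\eta(x)$ be a rational number within $\eta$ of $G(x)$, computed after sorting $x$, so that $G_\eta$ is symmetric. Put
\[
\widetilde G(x)=G_\eta(x)-2\eta\|x\|_1^2 .
\]
For comparable $x$ and $y$, the submodular inequality is trivial. Otherwise, the integers $a=\|x\|_1-\|x\wedge y\|_1$ and $b=\|y\|_1-\|x\wedge y\|_1$ are positive, and
\[
\|x\vee y\|_1^2+\|x\wedge y\|_1^2-\|x\|_1^2-\|y\|_1^2=2ab\ge2 .
\]
The added term therefore compensates for the total rounding error, which is at most $4\eta$. So $\widetilde G$ is symmetric and submodular. It has rational values of polynomial size, and by (i) we can solve the problem that it defines exactly in polynomial time. Finally, $|\widetilde G-G|\le3\eta n^4$. Choosing $\eta=\varepsilon/(6n^4\sum_s\omega_s)$ changes the cost of every schedule by at most $\varepsilon/2$.
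\end{proof}

\subsection{Ellipsoids and Safe Scheduling}

Norms that are submodular in this sense are studied by \citet{PRS23}. The next lemma gives a family of examples. Its last step is the partial minimization argument of \citet{Topkis78}.

\begin{lemma}\label{lem:convex}
Let $\varphi:[0,1]\to\R$ be continuous, convex and nondecreasing with $\varphi(0)=0$, and let $\kappa>0$. The support function of $\Delta=\{\delta\in[0,1]^n:\sum_j\varphi(\delta_j)\le\kappa\}$ is submodular on $\R^n_+$.
\end{lemma}

\begin{proof}
The point $\delta=0$ satisfies the budget constraint strictly, so Lagrangian duality gives
\[
g(z)=\min_{\mu\ge0}\Big\{\kappa\mu+\sum_j\psi(z_j,\mu)\Big\},\qquad\psi(t,\mu)=\max_{0\le\delta\le1}\{t\delta-\mu\varphi(\delta)\}.
\]
Let $t\le t'$ and $\mu\le\mu'$, and let $\delta$ and $\delta'$ attain $\psi(t,\mu)$ and $\psi(t',\mu')$. Use $\max\{\delta,\delta'\}$ at $(t',\mu)$ and $\min\{\delta,\delta'\}$ at $(t,\mu')$. Since $\varphi$ is nondecreasing, this shows that
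\[
\psi(t,\mu)+\psi(t',\mu')\le\psi(t',\mu)+\psi(t,\mu').
\]
Hence $\kappa\mu+\sum_j\psi(z_j,\mu)$ is submodular in $(z,\mu)$. Now let $\mu$ and $\mu'$ be optimal for $z$ and $z'$. Using $\max\{\mu,\mu'\}$ for $z\vee z'$ and $\min\{\mu,\mu'\}$ for $z\wedge z'$ proves the claim.
\end{proof}

\begin{corollary}\label{cor:ell}
Let $\Delta$ be the Euclidean ball of rational radius $\Omega\ge0$ about the origin, or its intersection with $[-1,1]^n$. Then~\eqref{eq:Z} can be minimized to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. With exact real arithmetic and square roots, it can be minimized exactly in $n^{O(1)}$ operations.
\end{corollary}

\begin{proof}
The case $\Omega=0$ is trivial. For $z\ge0$, only nonnegative $\delta$ matter. Take $\varphi(\delta)=\delta^2$ in Lemma~\ref{lem:convex}. With $\kappa=1$ we see that $\|z\|_2$ is submodular, and hence so is the support function $\Omega\|z\|_2$ of the ball. With $\kappa=\Omega^2$ we obtain the intersection. For the intersection, some maximizer equals $1$ on the $q$ largest coordinates of $z$, for some $q$, and is proportional to $z$ on the others. So both functions can be evaluated with arithmetic operations and square roots, and Theorem~\ref{thm:general} applies.
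\end{proof}

The intersection has a useful probabilistic meaning. If the $\delta_j$ are independent and symmetrically distributed in $[-1,1]$, then each quoted date is missed with probability at most $e^{-\Omega^2/2}$, whatever the position of the job \citep{BN00}.

The ball covers safe scheduling. Let the processing times be independent and normal, with means $\bar p_j$ and standard deviations $\hat p_j$. The least due date that the last job of a prefix $S$ meets with a common probability $\rho\in[1/2,1)$ is
\begin{equation}\label{eq:normal}
\sum_{j\in S}\bar p_j+\Omega\Big(\sum_{j\in S}\hat p_j^2\Big)^{1/2},
\end{equation}
where $\Omega$ is the $\rho$-quantile of a standard normal variable $\mathcal N$. In the trade-off model of \citet{BT09,BT15}, a job with due date $d$ and completion time $C$ costs $d+\gamma\,\mathbb E(C-d)_+$, where $\gamma>1$. Minimizing over $d\in\R$ again gives~\eqref{eq:normal}, now with $\Omega=\min_t\{t+\gamma\,\mathbb E(\mathcal N-t)_+\}\ge0$. Given $\Omega$, Corollary~\ref{cor:ell} solves both sequencing problems.

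\subsection{NP-Hardness without Submodularity}

\begin{definition}
In the $k$-sum problem, the input consists of positive integers $a_1,\dots,a_h$ with sum $A$, and positive integers $k\le h$ and $B\le A$. The question is whether some $k$ of the numbers sum to $B$.
\end{definition}

This problem is NP-hard, and it is W[1]-hard with respect to $k$ \citep{DF95}.

\begin{proposition}
For $g(z)=\max\{\|z\|_1,2\|z\|_\infty\}$, minimizing~\eqref{eq:Z} is NP-hard, even with only one positive price.
\end{proposition}

\begin{proof}
We reduce from $k$-sum, where we may assume that all $a_i\le B$. Let $M=A+3B+1$. Create a job $(\bar p,\hat p)=(M-a_i,2a_i)$ for each $i$, and one special job $(0,2B)$. Let $\omega_{k+1}=1$ be the only positive price. A set consisting of the special job and $k$ others, whose numbers sum to $Y$, has
\[
f=kM-Y+\max\{2B+2Y,\,4B\}=kM+3B+|Y-B| .
\]
A set of $k+1$ jobs without the special job has $f\ge(k+1)M-A>kM+3B$. So the optimum is $kM+3B$ exactly for yes-instances.
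\end{proof}

\section{Job-Dependent Costs}\label{sec:hard}

We return to $\U^\Gamma$. In Corollary~\ref{cor:variants}, all customers have the same tardiness penalty and the same price per unit of due date. For $\Gamma=0$, either assumption can be dropped. Individual penalties can be handled by dynamic programming \citep{Engels03}, and individual prices, with all jobs early, by the weighted shortest processing time rule. We show that both extensions become hard under budgeted uncertainty.

\subsection{Strong NP-Hardness for Individual Tardiness Penalties}

We reduce from the problem of finding a maximum cut in an unweighted graph, which is NP-hard \citep{GJS76}.

\begin{theorem}\label{thm:penalty}
Under $\U^\Gamma$, with $\Gamma$ part of the input, it is strongly NP-hard to minimize the sum of the due dates of the early jobs plus the sum of individual penalties $\beta_j$ of the tardy jobs.
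\end{theorem}

\begin{proof}
Take a graph with vertices $1,\dots,\nu$ and edges $1,\dots,h$. An \emph{end} is a pair consisting of an edge and one of its two vertices. Set $\Gamma=2h$. Number the ends $i=1,\dots,\Gamma$ in nondecreasing order of their vertex $v(i)$, and let $e(i)$ be the edge of end $i$. Call one end of each edge positive and the other negative. Put
\[
\Lambda=h+1,\qquad D=\Lambda(2\nu+1),\qquad R=D+2h+2 .
\]

\paragraph{The jobs.} There are $6\Gamma$ jobs, arranged in $2\Gamma+1$ blocks. Each block has a \emph{quota}.
\begin{itemize}
\item For $i\in[\Gamma]$, block $i$ has quota $1$. It has two jobs, labelled $x=0$ and $x=1$, with deviations $\Lambda(2v(i)+x)$.
\item For $i\in[\Gamma]$, block $\Gamma+i$ has quota $2$. It has three jobs, in this order: a job labelled $y=1$, a \emph{spacer} with deviation $0$, and a job labelled $y=0$. The job labelled $y$ has deviation $D+2e(i)+y$ if end $i$ is positive, and $D+2e(i)+1-y$ if it is negative.
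\item The last block has quota $\Gamma$. It has $\Gamma$ jobs, each with deviation $R$.
\end{itemize}
Number the jobs block by block in the order described, and let $b(j)$ be the block of job $j$. Set $\bar p_j=Qb(j)+Rj$, where $Q>0$ is chosen below.

For $j<j'$ we have $\bar p_j+\hat p_j\le\bar p_{j'}$, so replacing $j'$ by $j$ in a set does not increase $f$. It is therefore optimal to process any set $E$ of early jobs in index order. Let $n_b$ be the number of jobs of $E$ in blocks $b,b+1,\dots$. The sum of the due dates is then
\begin{equation}\label{eq:split}
Q\sum_b\frac{n_b(n_b+1)}2+C_0(E),\qquad
C_0(E)=\sum_{j\in E}\Big(R\sum_{j'\in E\cap[j]}j'+\Top_\Gamma(E\cap[j])\Big).
\end{equation}
Note that $C_0$ does not depend on $Q$.

Call $E$ \emph{regular} if it meets every quota exactly and contains every spacer. A regular set is described by the labels $x_i,y_i\in\{0,1\}$ of the jobs it takes from blocks $i$ and $\Gamma+i$. All choices of labels occur.

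\paragraph{The cost of a regular set.} Let $c_v$ be the number of ends $i$ at vertex $v$ with $x_i=1$. Let $\xi$ be obtained from $x$ by sorting, at each vertex, the entries of its ends in nondecreasing order. We write $\equiv$ for equality up to an affine function of $(x,y)$. We claim that $C_0(E)\equiv\Phi(x,y)$, where
\[
\Phi(x,y)=\Lambda\sum_vc_v(\deg v-c_v)+\frac\Lambda2\sum_i|y_i-\xi_i|+\frac12\,\big|\{\text{edges whose two ends have equal }y\}\big| .
\]
The position in which a labelled job is processed, if it is taken, does not depend on the other labels. The position of the spacer of block $\Gamma+i$ depends only on $y_i$. So the nominal terms of $C_0$ are affine. The deviation terms of the first $\Gamma$ blocks are also affine, since these prefixes contain at most $\Gamma$ jobs.

The deviations taken from the first $\Gamma$ blocks are, in nondecreasing order, $t_i=\Lambda(2v(i)+\xi_i)$ for $i\in[\Gamma]$. Let $t'_i$ be the deviation of the labelled job taken from block $\Gamma+i$. It depends only on $y_i$ and exceeds every $t_l$. After block $\Gamma+i$, the value of $\Top_\Gamma$ is thus
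\[
T_i=\sum_{l>i}t_l+\sum_{l\le i}t'_l .
\]
The two early jobs of this block contribute $2T_i$ if $y_i=1$, and $T_{i-1}+T_i$ if $y_i=0$. The total contribution of these blocks is
\[
\sum_{i=1}^\Gamma\big(T_{i-1}+T_i+y_i(t'_i-t_i)\big)\equiv\Lambda\sum_{i=1}^\Gamma(2i-1-y_i)\xi_i .
\]
If the ends at $v$ are $i_0+1,\dots,i_0+\deg v$, then the sum of $(2i-1)\xi_i$ over these ends equals
\[
(2i_0+\deg v)c_v+c_v(\deg v-c_v),
\]
and $c_v$ is linear in $x$. Moreover, $-y_i\xi_i=\frac12(|y_i-\xi_i|-y_i-\xi_i)$ and $\sum_i\xi_i=\sum_ix_i$. This yields the first two terms of $\Phi$.

In the last block, the $l$th smallest of the values $t'_i$ is counted $l-1$ times. The two ends $i,i'$ of edge $e$ have ranks $2e-1$ and $2e$. They contribute
\[
(2e-2)(t'_i+t'_{i'})+\max\{t'_i,t'_{i'}\}\equiv\tfrac12|t'_i-t'_{i'}| .
\]
The right-hand side is $\frac12$ if $y_i=y_{i'}$, and $0$ otherwise. This proves the claim.

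The first two terms of $\Phi$ vanish exactly when, at each vertex, all the labels $x_i$ and $y_i$ have one common value. These values define a cut, and $\Phi$ is then half the number of uncut edges. In all other cases $\Phi\ge\Lambda/2>h/2$. Hence
\begin{equation}\label{eq:maxcut}
\min\Phi=\tfrac12(h-\text{size of a maximum cut}).
\end{equation}

\paragraph{The penalties.} On regular sets, write $C_0=\Phi+\ell$ with $\ell$ affine. The coefficients of $\ell$ can be found by evaluation at zero and at the unit vectors. They are multiples of $\frac12$ of polynomial magnitude. If job $j$ carries the label $x=1$ in block $i$, or the label $y=1$ in block $\Gamma+i$, let $\beta^0_j$ be the coefficient of $x_i$ or $y_i$, respectively. For all other jobs, let $\beta_j^0=0$. Define $C_1(E)=C_0(E)-\sum_{j\in E}\beta_j^0$ for every set $E$. On regular sets, $C_1=\ell(0,0)+\Phi$.

Let $K_0$ be a polynomially bounded integer that is at least every $|C_1(E)|$ and every $|\beta^0_j|$, and set $Q=4K_0+2$. Let $q_b$ be the total quota of blocks $b,b+1,\dots$. Define the positive penalties
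\[
\beta_j=\beta^0_j+\frac Q2\cdot\mathbf 1[j\text{ is a spacer}]+Q\sum_{b\le b(j)}\Big(q_b+\frac12\Big).
\]
By~\eqref{eq:split}, the objective value of $E$ equals a known constant plus
\[
C_1(E)+\frac Q2\Big(\text{number of spacers outside }E+\sum_b(n_b-q_b)^2\Big).
\]
The expression in parentheses is zero for regular sets and at least one for all others. Since $Q/2>2K_0$, every optimal set is regular. By~\eqref{eq:maxcut}, the optimal value determines the size of a maximum cut. Doubling all times and penalties makes them integers of polynomial magnitude.
\end{proof}

\subsection{W[1]-Hardness for Individual Due-Date Prices}

The next reduction makes the objective a square in a subset sum. This device is used by \citet{Engels03} for scheduling with rejection. Here the uncertainty budget takes over the role of rejection.

\begin{theorem}\label{thm:weights}
Under $\U^\Gamma$, with all jobs early and individual prices $w_j>0$, minimizing $\sum_jw_jd_j$ is NP-hard, and it is W[1]-hard with respect to $\Gamma$.
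\end{theorem}

\begin{proof}
Adding $cw_j$ to every $\bar p_j$ adds the same amount $c\sum_{i\le j}w_iw_j$ to the cost of every schedule. We may therefore use negative nominal times. We may also use rational data and scale them afterwards.

Take a $k$-sum instance and let $M=A+1$. Add $M$ to each $a_i$ and $kM$ to $B$. From now on, $a_i$, $A$ and $B$ denote the new numbers, their sum and the new target. The original instance is a yes-instance exactly when some subset sums to $B$, and every such subset has $k$ elements. We also have $M<a_i<2M$ and $B<(k+1)M$. Set $\Gamma=k+2$. Then
\begin{equation}\label{eq:large}
\text{any $\Gamma$ of the numbers sum to more than }B+\tfrac12\max_ia_i .
\end{equation}
Put $P=A+B$ and $W=8A^3$, and create the following jobs.
\begin{center}
\begin{tabular}{lccc}
\hline
job & $w$ & $\bar p$ & $\hat p$\\
\hline
item $i\in[h]$ & $a_i$ & $(Aa_i-a_i^2/2)/W$ & $a_i$\\
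one heavy job & $W$ & $0$ & $P$\\
each of $\Gamma$ fillers & $1/(24\Gamma P)$ & $P/\Gamma-P$ & $P$\\
\hline
\end{tabular}
\end{center}
The nominal times of the items are positive, and their sum is some $\tau\le1/(8A)$. Suppose that $S$ consists of $q$ fillers and a set $J$ of other jobs. The fillers have the largest deviation, and $\Top_{\Gamma-q}(J)\ge(1-q/\Gamma)\Top_\Gamma(J)$. Hence
\begin{equation}\label{eq:cap}
f(S)=\sum_{j\in J}\bar p_j+\frac{qP}\Gamma+\Top_{\Gamma-q}(J)\ \ge\ \sum_{j\in J}\bar p_j+\min\{P,\Top_\Gamma(J)\}.
\end{equation}

Consider any schedule. Let $i_1,\dots,i_t$ be the items before the heavy job, in order, and let $T_l=\Top_\Gamma(\{i_1,\dots,i_l\})\le P$. By~\eqref{eq:cap}, item $i_l$ has a due date of at least $T_l$, and the heavy job has one of at least $P+\sum_l\bar p_{i_l}$. Every later item has a due date of at least $P$, and every filler has a nonnegative one. The cost is therefore at least
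\begin{equation}\label{eq:lower}
WP+AP+\sum_{l=1}^ta_{i_l}\Big(T_l-\frac{a_{i_l}}2-B\Big).
\end{equation}
By~\eqref{eq:large}, the terms with $l>\Gamma$ are nonnegative. The remaining terms sum to $Y^2/2-BY$, where $Y=\sum_{l\le\min\{t,\Gamma\}}a_{i_l}$. So, with $V=WP+AP-B^2/2$, the cost is at least $V+(Y-B)^2/2$. We show that the $k$-sum instance is a yes-instance if and only if some schedule costs at most $V+1/4$.

$(\Longrightarrow)$ Schedule $k$ items with sum $B$, then the fillers, then the heavy job, and then the other items. For this schedule,~\eqref{eq:lower} equals $V$. By the equality in~\eqref{eq:cap}, the heavy job attains its lower bound, and each item exceeds its lower bound by at most $\tau$. Each filler has a due date of at most $\tau+P+B\le3P$. The cost is at most $V+A\tau+1/8\le V+1/4$.

$(\Longleftarrow)$ If a schedule costs at most $V+1/4$, then $(Y-B)^2\le1/2$. Since $Y$ and $B$ are integers, $Y=B$, and $Y$ is a subset sum.

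The reduction takes polynomial time and has $\Gamma=k+2$, so both claims follow.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

Under budgeted uncertainty, guaranteeing as many given due dates as possible is NP-hard, but quoting guaranteed due dates of minimum sum takes one minimum cut. The algorithm allows any budget, any bound on the number of tardy jobs, and any nonnegative positional prices. It rests on the fact that the prefixes of a schedule need not be forced to be nested. A weaker condition defines a distributive lattice, and nesting then holds at the least optimum. The argument uses only the symmetry and submodularity of the support function, so it also applies to ellipsoids and to normal processing times. Each of the three extensions that we examined beyond this setting is NP-hard: a support function that is only symmetric, individual tardiness penalties, and individual due-date prices.

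Several questions remain. We do not know whether the two problems of Section~\ref{sec:hard} are polynomial for every fixed $\Gamma$. Corollary~\ref{cor:variants} prescribes the shipment sizes. If only the number of shipments is given, the sizes can be enumerated when that number is constant, but the general case is open. Finally, Lemma~\ref{lem:exchange} uses the same function for both prefixes, so it does not cover budgets that grow with the position in the schedule.

\begin{thebibliography}{99}\small

\bibitem[Baker and Trietsch(2009)]{BT09}
Baker, K.~R. and Trietsch, D. (2009). Safe scheduling: Setting due dates in single-machine problems. \emph{European Journal of Operational Research}, 196, 69--77.

\bibitem[Baker and Trietsch(2015)]{BT15}
Baker, K.~R. and Trietsch, D. (2015). Trading off due-date tightness and job tardiness in a basic scheduling model. \emph{Journal of Scheduling}, 18, 305--309.

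\bibitem[Ben-Tal and Nemirovski(2000)]{BN00}
Ben-Tal, A. and Nemirovski, A. (2000). Robust solutions of linear programming problems contaminated with uncertain data. \emph{Mathematical Programming}, 88, 411--424.

\bibitem[Bertsimas and Sim(2003)]{BS03}
Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 49--71.

\bibitem[Bougeret et~al.(2019)]{BPP19}
Bougeret, M., Pessoa, A.~A., and Poss, M. (2019). Robust scheduling with budgeted uncertainty. \emph{Discrete Applied Mathematics}, 261, 93--107.

\bibitem[van den Brand et~al.(2023)]{Brand23}
van den Brand, J., Chen, L., Kyng, R., Liu, Y.~P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{Proceedings of FOCS 2023}.

\bibitem[Downey and Fellows(1995)]{DF95}
Downey, R.~G. and Fellows, M.~R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141, 109--131.

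\bibitem[Engels et~al.(2003)]{Engels03}
Engels, D.~W., Karger, D.~R., Kolliopoulos, S.~G., Sengupta, S., Uma, R.~N., and Wein, J. (2003). Techniques for scheduling with rejection. \emph{Journal of Algorithms}, 49, 175--191.

\bibitem[Farhadi et~al.(2021)]{Farhadi21}
Farhadi, M., Gupta, S., Sun, S., Tetali, P., and Wigal, M.~C. (2021). Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914.

\bibitem[Fokkink et~al.(2019)]{FLV19}
Fokkink, R., Lidbetter, T., and V\'egh, L.~A. (2019). On submodular search and machine scheduling. \emph{Mathematics of Operations Research}, 44, 1431--1449.

\bibitem[Garey et~al.(1976)]{GJS76}
Garey, M.~R., Johnson, D.~S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 237--267.

\bibitem[Goldberg and Shabtay(2026)]{GS26}
Goldberg, N. and Shabtay, D. (2026). A parameterized complexity view on robust scheduling with budgeted uncertainty. arXiv:2602.02748.

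\bibitem[Hochbaum and Naor(1994)]{HN94}
Hochbaum, D.~S. and Naor, J. (1994). Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM Journal on Computing}, 23, 1179--1192.

\bibitem[Iwata et~al.(2012)]{ITT12}
Iwata, S., Tetali, P., and Tripathi, P. (2012). Approximating minimum linear ordering problems. In \emph{Proceedings of APPROX 2012}.

\bibitem[Kise and Ibaraki(1983)]{KI83}
Kise, H. and Ibaraki, T. (1983). On Balut's algorithm and NP-completeness for a chance-constrained scheduling problem. \emph{Management Science}, 29, 384--388.

\bibitem[Lascoux and Sch\"utzenberger(1996)]{LS96}
Lascoux, A. and Sch\"utzenberger, M.-P. (1996). Treillis et bases des groupes de Coxeter. \emph{Electronic Journal of Combinatorics}, 3(2), R27.

\bibitem[Mills et~al.(1983)]{MRR83}
Mills, W.~H., Robbins, D.~P., and Rumsey, H. (1983). Alternating sign matrices and descending plane partitions. \emph{Journal of Combinatorial Theory, Series A}, 34, 340--359.

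\bibitem[Orlin(2013)]{Orlin13}
Orlin, J.~B. (2013). Max flows in $O(nm)$ time, or better. In \emph{Proceedings of STOC 2013}.

\bibitem[Patton et~al.(2023)]{PRS23}
Patton, K., Russo, M., and Singla, S. (2023). Submodular norms with applications to online facility location and stochastic probing. In \emph{Proceedings of APPROX 2023}.

\bibitem[Picard(1976)]{Picard76}
Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22, 1268--1272.

\bibitem[Schrijver(2000)]{Schrijver00}
Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80, 346--355.

\bibitem[Shabtay and Steiner(2006)]{SS06}
Shabtay, D. and Steiner, G. (2006). Two due date assignment problems in scheduling a single machine. \emph{Operations Research Letters}, 34, 683--691.

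\bibitem[Tadayon and Smith(2015)]{TS15}
Tadayon, B. and Smith, J.~C. (2015). Algorithms and complexity analysis for robust single-machine scheduling problems. \emph{Journal of Scheduling}, 18, 575--592.

\bibitem[Topkis(1978)]{Topkis78}
Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 305--321.

\end{thebibliography}

\end{document}
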